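# Multi-frame Service Placement in Edge Clouds under a Hard Replication Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network follows changing demand by copying services between its clouds. Each copy is made from the cheapest replica of the previous frame, and the copying cost of every frame must stay within a budget. We study how well such a network can be planned over arbitrarily many frames under storage, communication and computation constraints. We assume that demands are known and that one download from the remote cloud costs at most half of a frame's budget. If copying costs form a metric, we give a randomized polynomial-time O(log⁵ ν)-approximation that violates no constraint, where ν is the number of service–cloud pairs. The ratio does not depend on the horizon or on the spread of the costs, and it improves to O(log⁴ ν) for equal service sizes. Under standard complexity assumptions, ratio O(log^{1−ε} ν) is impossible for metric costs, and ratio ν^{1/11} is impossible for general costs. For general costs with a fixed large spread Δ and equal sizes, we show that the best polynomial-time ratio is Θ(√Δ), unless NP ⊆ BPP. Finally, exact predictions over twice the time needed to refill the network preserve our guarantees within a factor of two, and a window of this order is necessary in the worst case.**

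***Index Terms*—Mobile edge computing, service placement, replication budget, approximation algorithms, complexity analysis.**

## I. Introduction

A data-intensive service can run at an edge cloud only after its code and data have been copied there. Copying is expensive, so an operator limits how much of it happens at once, and prefers a nearby replica to the remote cloud as a source. A replica therefore has two uses: it serves requests now, and it makes later replicas cheaper.

Farhadi et al. [1] capture this with a two-time-scale model. Placement changes once per *frame* within a budget, and requests are scheduled in every *slot*. For one frame, they bound the ratio of a greedy algorithm by a quantity linear in the spreads of the costs and of the service sizes. The bound requires equal communication demands, and either ample computation or room for only one replica per cloud. They also point out that optimizing frame by frame is suboptimal, and the longer versions of their work [2] extend the algorithm to several frames.

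The multi-frame problem has a different structure. Deleting a replica can make the next frame exceed its budget, so feasible plans are not closed under taking subsets. A valuable replica may depend on a long chain of earlier copies, each competing with other services for storage. Unused budget cannot be saved for later.

Guarantees for related models concern a single placement [3], [4], [5]. Cheng et al. [6] model copying from earlier replicas and solve their problem by exact decomposition. Distributed paging [7] minimizes total communication cost, and the polylogarithmic guarantee given there uses extra memory. Consistent submodular maximization [8] limits the number of changes per step, but the cost of a change does not depend on the current solution. To our knowledge, the multi-frame problem had no guarantee that is polylogarithmic in the network size or sublinear in the cost spread.

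In this work, we show that its approximability depends on whether the copying costs are metric.

### A. Summary of Contributions

All results assume that one remote download costs at most half of the budget. Our guarantees hold for any horizon and for arbitrary communication and computation parameters.

1) For metric costs, we give a polynomial-time O(log⁵ ν)-approximation, and O(log⁴ ν) under a mild condition on sizes (Theorem 4). The main step rewires an optimal plan so that every replica is only O(log ν) copies away from a download or an initial replica.

2) Under standard complexity assumptions, we rule out ratio O(log^{1−ε} ν) for metric costs (Theorem 2) and ratio ν^{1/11} for general costs (Theorem 1).

3) For general costs of fixed spread Δ, we give an O(σ√Δ)-approximation, where σ is a size parameter that equals 2 for equal sizes (Theorem 3). For bounded σ this is optimal up to a constant factor, unless NP ⊆ BPP (Theorem 1). The exponent of the running time depends on Δ.

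4) We determine, up to a constant factor, the prediction window needed in the worst case (Theorem 5).

We use tree embeddings [9], applied earlier to hop-constrained trees in [11]; top-down rounding on trees [10] with conditional constraints as in [12]; rounding with alteration [13], [14]; and shifting [15].

## II. Problem Formulation

### A. System Model

We follow [1]. There is a set $N$ of edge clouds, a remote cloud $n_0$, and a set $L$ of services. Let $N_+=N\cup\{n_0\}$ and $\nu=|N_+||L|$. The frames are $1,\dots,F$, and slot $t$ belongs to frame $f(t)$.

The variable $x^f_{ln}\in\{0,1\}$ indicates that cloud $n$ holds service $l$ in frame $f$. The initial placement $x^0$ is given and respects storage. The remote cloud has unlimited storage and always holds every service.

**Table I. Notation**

| Notation | Meaning |
|---|---|
| $R_n, K_n, W_n$ | storage, communication and computation capacity of $n$ |
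| $r_l>0,\ \kappa_l,\ \omega_l$ | size of $l$; communication and computation per request |
| $\lambda^t_{ln},\ w^t_{ln}$ | rate and nonnegative weight of requests for $l$ at $n$ in slot $t$ |
| $a_{lnm}$ | 1 if $m$ may serve requests for $l$ submitted at $n$, else 0 |
| $c_{ln'n}$ | cost of copying $l$ from $n'$ to $n$, with $c_{lnn}=0$ |
| $B>0$ | budget of each frame |
| $z^t_{lnm}\ge0$ | rate of requests for $l$ at $n$ that $m$ serves in slot $t$ |

### B. Underlying Optimization Problem

With $n,m\in N$, the problem is

$$\max\ \sum_{t,l,n,m} w^t_{ln}z^t_{lnm}\tag{1a}$$

subject to

$$\sum_m z^t_{lnm}\le\lambda^t_{ln},\qquad \sum_{l,m}\kappa_l z^t_{lnm}\le K_n,\qquad \sum_{l,n}\omega_l z^t_{lnm}\le W_m,\tag{1b}$$

$$z^t_{lnm}=0\ \text{ unless }\ a_{lnm}\,x^{f(t)}_{lm}=1,\tag{1c}$$

$$\sum_l r_l\,x^f_{ln}\le R_n,\tag{1d}$$

$$\sum_{l,n}x^f_{ln}\min_{n'\in N_+:\ x^{f-1}_{ln'}=1}c_{ln'n}\le B.\tag{1e}$$

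We call $x$ a *plan* and (1b) the *scheduling constraints*. We index these constraints by $i$ and write $\Lambda_i$ for the right-hand side. Each variable $z^t_{lnm}$ appears in three of them.

Let $(x^*,z^*)$ be an optimal solution, of value OPT. A randomized algorithm has *ratio* $\alpha$ if its output is always feasible and has expected value at least $\mathrm{OPT}/\alpha$. Running times are expected running times.

**Assumption 1 (used throughout).** $c_{ln_0n}\le B/2$ for all $l$ and $n$.

We use three further notions.

- Costs are *metric* if, for each $l$, the function $c_{l\cdot\cdot}$ is symmetric and satisfies the triangle inequality on $N_+$. Different services may have different metrics.
- The *spread* is $\Delta=\max_l\big(\max_n c_{ln_0n}\big/\min_{n'\ne n}c_{ln'n}\big)$. It is infinite if some copy between distinct clouds is free.
- The *size parameter* $\sigma$ is the least number $\sigma\ge2$ such that, on each edge cloud $n$, the services that fit either all have size at most $R_n/2$ or all have size at least $R_n/\sigma$.

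Thus $\sigma=2$ if sizes are equal, or if no service fills more than half of a cloud. In general, $\sigma\le2\max r_l/\min r_l$.

*Discussion:* With one frame, one slot and unit weights, (1) is the problem of [1]. A slot can also represent a demand scenario, weighted by its probability. Hence (1) can evaluate a placement by the schedules actually used, rather than by a schedule for the mean demand. The simulation setting of [1] satisfies Assumption 1 and has metric costs and $\sigma=2$.

## III. Complexity Analysis

In this section all sizes and weights equal 1, and communication and computation are unconstrained. The bounds apply to randomized algorithms.

### A. General Costs

**Theorem 1.** *Unless NP ⊆ BPP:*

*(a) for every sufficiently large constant $\Delta$, no polynomial-time algorithm has ratio $\lfloor\sqrt\Delta\rfloor/14$ on instances of spread $\Delta$;*

*(b) no polynomial-time algorithm has ratio $\nu^{1/11}$ on all instances.*

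*Proof.* We reduce from $k$-dimensional matching, which asks for a largest set of disjoint hyperedges $e=(e_1,\dots,e_k)$ in a $k$-partite hypergraph. Replacing the input by $\lceil2\Delta\rceil$ disjoint copies preserves approximation ratios and makes the optimum $m^*$ at least $2\Delta$. We try every possible value of $m^*$.

*Construction:* Create an edge cloud with unit storage for each vertex and a service for each hyperedge. The edge clouds start empty, $F=k$, and $B=m^*$. For service $e$, the copies $n_0\to e_1$ and $e_j\to e_{j+1}$ cost 1, and all other copies cost $\Delta$. Its only demand is one unit in frame $k$, which only $e_k$ may serve.

*Claim:* $\mathrm{OPT}\ge m^*$, and a plan of value $V$ yields a matching of size at least $V-km^*/\Delta$.

*Proof of the claim:* Given a maximum matching, place each of its hyperedges $e$ on $e_j$ in frame $j$. This costs $m^*$ per frame.

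Conversely, at most $km^*/\Delta$ services ever use a copy of cost $\Delta$. Any other service $e$ cannot reach $e_j$ before frame $j$. If it is served, it therefore occupies $e_j$ in frame $j$ for every $j$. Since storage is 1, these hyperedges are disjoint. This proves the claim.

For (a), take $k=\lfloor\sqrt\Delta\rfloor$. Ratio $k/14$ gives a matching of expected size at least $13m^*/k$. The best of several runs then has ratio $k/12.5$ with high probability. For every $\epsilon>0$ and all large $k$, ratio $k/(12+\epsilon)$ implies NP ⊆ BPP [16].

For (b), take a graph with $p$ vertices and $k$ edges. Create a hyperedge for each graph vertex and a part for each graph edge. Within a part, the two endpoints share a vertex and all other hyperedges have private vertices. Matchings then correspond to independent sets.

Set $\Delta=2pk$, so that $\nu=O(p^{10})$. By the claim, ratio $\alpha\le p$ for (1) gives ratio $2\alpha$ for maximum independent set. Ratio $p^{1-\epsilon}$ for that problem is NP-hard for every $\epsilon>0$ [17]. □

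### B. Metric Costs

**Theorem 2.** *For every $\epsilon>0$, no polynomial-time algorithm has ratio $O(\log^{1-\epsilon}\nu)$, unless NP has randomized quasi-polynomial-time algorithms. This holds for one service, a tree metric and unlimited storage.*

*Proof.* The group Steiner problem on a rooted tree asks for a shortest rooted subtree that meets each of $q$ given vertex groups. Under the stated assumption, it has no $\log^{2-\epsilon}p$-approximation for any $\epsilon>0$, where $p$ is the input size [18]. Guess a value $T$ between the optimum and twice the optimum. Delete the vertices farther than $T$ from the root, and drop the groups that contain the root.

*Construction:* Take $p$ copies of the tree and identify their roots with $n_0$. The other vertices are initially empty edge clouds, and costs are tree distances. Set $B=2T$ and $F=2p$. For each group in each copy, add an access cloud at distance 0 from $n_0$. It has unit demand in frame $F$, which only that group may serve.

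*Claim:* $\mathrm{OPT}=pq$, and a plan of value $V$ yields a rooted subtree whose length per covered group is at most $4pT/V$.

*Proof of the claim:* Order the vertices of an optimal subtree with parents first. In the $i$-th copy of the tree, fill the $j$-th vertex in frame $i+j$. Each frame costs at most $T$, and all demand is served.

Conversely, the tree paths used by any plan form a connected subgraph containing $n_0$. Its length is at most $FB=4pT$, and it meets at least $V$ groups. One of the $p$ copies has at most the average length per covered group. This proves the claim.

An algorithm of ratio $\alpha$, run several times, thus finds a subtree of length $O(\alpha T/q)$ per covered group. Repeating on the uncovered groups gives a solution of length $O(\alpha T\log p)$. Since $\nu=O(p^2)$, the theorem follows. □

## IV. Algorithms

Both algorithms draw random trees of copies from a linear program (LP) and then remove conflicts. We describe the shared second step first.

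### A. Cascades and Conflict Removal

**Definition 1.** A *stay* $u$ consists of a service $l$, a cloud $n_u\in N_+$ on which $l$ fits, and an interval of frames $[s_u,e_u]\subseteq[0,F]$. We allow $s_u=0$ only if $x^0_{ln_u}=1$. A *cascade* is a rooted tree of stays of one service in which the parent of each non-root stay $u$ covers frame $s_u-1$.

In frame $s_u$, a non-root stay $u$ with parent $u'$ incurs the *relay charge* $c_{ln_{u'}n_u}$. A root with $s_u\ge1$ incurs the *fetch charge* $c_{ln_0n_u}$.

A cascade is *affordable* if its relay charges total at most $B$ in every frame. Its *height* is the largest number of stays on a path from the root. A root with $s_u=e_u$ is *brief*.

A set of stays that is closed under taking parents defines a plan. The cost of this plan in each frame is at most the charges of those stays in that frame.

Given a family of cascades and a stay $v$ with $s_v\ge1$, define:

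- $S(v)$: the total size of the *other services* that have a stay on $n_v$ covering frame $s_v$. Brief roots are ignored unless $v$ is itself a brief root.
- $Y(v)$: the relay charges of the *other cascades* in frame $s_v$.
- $G(v)$: the fetch charges of the other cascades in frame $s_v$.

The *pressure* on $v$ is

$$\chi(v)=\frac{\sigma S(v)}{R_{n_v}}+\frac{2Y(v)}{B}+\mathbb 1[v\text{ is a root}]\,\frac{4G(v)}{B}.$$

Set $\chi(v)=0$ if $s_v=0$. We *keep* a stay $u$ if its cascade is affordable and the pressures on the path from the root to $u$ sum to less than 1.

**Lemma 1.** *The kept stays define a plan satisfying (1d) and (1e).*

*Proof.* The kept stays are closed under taking parents.

*Storage.* Consider the kept stays on an edge cloud $n$ that cover a frame $f\ge1$. Let $v$ be a brief root among them if there is one, and otherwise one with the latest start. If $s_v=0$, all of them are initial replicas, so they fit.

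Otherwise, each of their services other than that of $v$ is counted in $S(v)$, and $S(v)<R_n/\sigma$. If all sizes on $n$ are at least $R_n/\sigma$, there is no other service. If all sizes are at most $R_n/2$, the total is below $R_n$.

*Budget.* If the kept relay charges in frame $f$ come from one cascade, they total at most $B$. If they include stays $v$ and $v'$ of different cascades, they total at most $Y(v)+Y(v')<B$.

Now suppose that a kept root $v$ starts in frame $f$. Its own cascade has no relay charge in $f$, so all relay charges in $f$ total $Y(v)<B/2$. If $v$ is the only such root, its fetch charge is at most $B/2$ by Assumption 1. If there is another, $v'$, the fetch charges total at most $G(v)+G(v')<B/2$. □

Next we schedule requests on a random family of cascades. An *offer* $o$ consists of an event $E_o$, a variable $z^t_{lnm}$ with $a_{lnm}=1$, and a fixed amount $\phi_o$. Whenever $E_o$ occurs, the family must contain a designated stay $u_o$ of $l$ on $m$ that covers $f(t)$. Write $w_o=w^t_{ln}$. The *load* of a scheduling constraint is its left-hand side when all occurring offers are served in full.

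**Lemma 2.** *Suppose that for every offer $o$, conditioned on $E_o$:*

*(i) the probability that the cascade of $u_o$ is unaffordable, plus the expected total pressure on the path to $u_o$, is at most $1/4$;*

*(ii) each of the three scheduling constraints $i$ containing its variable has expected load at most $\gamma\Lambda_i$.*

*Then the plan of Lemma 1 has expected value at least $\frac1{24\gamma}\sum_o\Pr[E_o]\,w_o\phi_o$.*

*Proof.* Accept an occurring offer if its stay is kept and each of its three constraints $i$ has load at most $12\gamma\Lambda_i$. Serving $\phi_o/(12\gamma)$ for every accepted offer satisfies (1b) and (1c). By Markov's inequality, an occurring offer is rejected with probability at most $1/4+3/12=1/2$. □

### B. Approximation Algorithm for General Costs

**Theorem 3.** *There is an algorithm with ratio $O(\sigma\sqrt\Delta)$ that runs in polynomial time for every fixed $\Delta$.*

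*Proof.* Let $k=\lceil\sqrt\Delta\rceil$. Let $\mathcal P$ be the set of affordable cascades of height at most $k$ in which each stay has at most $k$ children. Each has at most $k^k$ stays, so $\mathcal P$ has polynomial size for fixed $\Delta$.

*The LP.* Each possible root $\rho$ has a variable $U_\rho\in[0,1]$. Each $P\in\mathcal P$ with root $\rho$ has a variable $X_P\in[0,U_\rho]$. It also has its own nonnegative copy of every variable $z^t_{lnm}$ that its stays permit under (1c). We maximize the total weight (1a) of these copies.

We consider three kinds of *resources*, and write $A(P)$ for the use of a resource by $P$:

- a scheduling constraint $i$, with capacity $\Lambda_i$, used by the $z$-variables of $P$;
- the relay charges of a frame, with capacity $B$;
- the fetch charges of a frame, with capacity $2kB$.

For the last two kinds, $A(P)$ is $X_P$ times the charges of $P$. For every resource of capacity $\Lambda$ and every root $\rho$, we require

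$$\sum_PA(P)\le\Lambda,\qquad \sum_{P\text{ rooted at }\rho}A(P)\le\Lambda U_\rho.$$

For scheduling constraints we also require $A(P)\le\Lambda X_P$.

For each $n\in N$ and $f\ge1$ there are two storage constraints:

- The sum of $r_lU_\rho$ over the brief roots on $n$ in frame $f$ is at most $R_n$.
- The sum of $r_lX_P$ over the cascades that cover $(n,f)$ by a stay other than a brief root is at most $3R_n$.

*The LP value is at least OPT.* Turn each maximal interval of $[0,F]$ during which $x^*$ holds a replica into a stay. If the stay starts after frame 0, attach it to the stay at its cheapest source. The resulting cascades have total relay charge at most $B$ in each frame. Cut them in two steps.

1. Choose a uniform residue modulo $k$. Detach every non-root stay whose depth has this residue, making it a root.
2. Number the remaining children of each stay $v$ in order of their starts, and choose another uniform residue. Each child whose number has this residue opens a *group*, which extends up to the next opener. If the starts in a group range from $a$ to $a'$, move the group to a new root: a copy of $v$ with interval $[a-1,a'-1]$.

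The resulting cascades are distinct members of $\mathcal P$. The non-brief copies of a stay cover each frame at most twice, and all copies lie within replicas of $x^*$.

A stay with original relay charge $c$ is detached with probability $1/k$, and opens a group with probability at most $1/k$. Either event creates a fetch charge of at most $\Delta c$, in its own frame or in the preceding one. The expected fetch charge of a frame is therefore at most $2\Delta B/k\le2kB$.

Let $X_P$ be the probability that $P$ appears. Assign each value of $z^*$ to the cascade containing the original stay that serves it, and take expectations. Set $U_\rho=x^{*f}_{ln}$ for a brief root of $l$ on $n$ in frame $f$, and $U_\rho=1$ for all other roots. All constraints hold, and the value is OPT.

*Rounding.* Put $\theta=1/(100\sigma)$ and $\varepsilon=1/(100k)$. Open each root $\rho$ independently with probability $\theta U_\rho$. Draw each $P$ with an open root $\rho$ independently with probability $\varepsilon X_P/U_\rho$. When drawn, $P$ offers each of its $z$-values divided by $X_P$.

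Condition on $P$ being drawn. The other cascades use at most $2\varepsilon\Lambda$ of each resource in expectation: at most $\varepsilon\Lambda$ from the same root, and at most $\theta\varepsilon\Lambda$ from other roots. So Lemma 2(ii) holds with $\gamma=2$.

Other services have other roots. Hence $\mathbb E\,S(v)\le3\theta\varepsilon R_{n_v}$, with an extra $\theta R_{n_v}$ if $v$ is a brief root. The expected pressure on a path is at most

$$k(3\sigma\theta\varepsilon+4\varepsilon)+\sigma\theta+16k\varepsilon<1/4.$$

Lemma 2 gives expected value at least $\theta\varepsilon\,\mathrm{OPT}/48$. □

*Remark:* For $F=1$, an optimal plan splits into cascades of at most two stays, all rooted in frame 0. Taking $k=2$ then gives ratio $O(\sigma)$ in polynomial time for any costs, without the conditions required in [1].

### C. Structure of Plans under Metric Costs

We first remove the dependence on the horizon. Call an integer $\Gamma$ a *refill time* if every placement satisfying (1d) can be downloaded from the remote cloud within $\Gamma$ frames. By Assumption 1, $\nu$ is always a refill time.

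**Lemma 3.** *For any costs, ratio $\alpha$ on horizons of at most $2\Gamma$ frames gives ratio $2\alpha$ on every horizon.*

*Proof.* Cut the horizon after the even multiples of $\Gamma$ or after the odd multiples, each with probability $1/2$. Solve the blocks separately, treating all but the first as initially empty. The concatenated plan is feasible, because extra sources only lower costs.

The first block can follow $x^*$. Any later block can spend $\Gamma$ frames downloading the placement that $x^*$ has at the end of those frames, and then follow $x^*$. In this way each frame earns its optimal value under at least one of the two partitions. □

For the rest of Section IV, costs are metric and $F\le2\nu$. Put

$$H=\lceil\log_2\nu\rceil+1,\qquad D_j=2^jB/\nu.$$

Let $d_l(n,n')=c_{lnn'}+B/\nu$ for $n\ne n'$. This is a metric with distances in $[B/\nu,2B]$.

A *hierarchy* for $l$ is a nested sequence of partitions of $N_+$, with singletons at level 0 and $N_+$ at level $H$, whose level-$j$ clusters have $d_l$-diameter at most $D_j$. Let $D(n,n')=D_j$, where $j$ is the lowest level at which $n$ and $n'$ share a cluster.

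By [9], one can efficiently sample a hierarchy such that

$$\mathbb E\,D(n,n')=O(H)\,d_l(n,n')\quad\text{for all }n\ne n'.\tag{2}$$

Always $D(n,n')\le4\nu\,d_l(n,n')$. By Hoeffding's inequality, polynomially many samples therefore give a list whose uniformly random member satisfies (2). We compute and verify such a list for each service.

**Definition 2.** A cascade is *graded* for a hierarchy if each non-root stay $u$ has a level $j_u\in\{1,\dots,H\}$ such that:

- levels strictly decrease along every downward path;
- $u$ and its parent lie in the same level-$j_u$ cluster.

The *price* of $u$ is $\mathrm{pr}(u)=D_{j_u}$, which is at least its relay charge. Roots have price 0. The *pattern* of a path is its sequence of intervals and levels.

A graded cascade has height at most $H+1$. The next lemma rewires the optimal plan into graded cascades. It stretches each replica's interval around a frame divisible by a large power of two. This lets the replica act as a source for a whole cluster while keeping the storage overhead logarithmic.

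**Lemma 4.** *There is a family of graded cascades rooted in frame 0, determined by a random listed hierarchy for each service and a random shift $\tau$, with the following properties.*

*(a) Its stays cover every replica of $x^*$.*

*(b) The stays on $n$ that cover any one frame have total size $O(H)R_n$.*

*(c) The trees and levels do not depend on $\tau$. Suppose that each non-root stay $v$ is assigned, without reference to $\tau$, a set $\mathcal D_v$ of its descendants, possibly empty and possibly including $v$. If these sets are pairwise disjoint, then for every frame $f$,*

$$\mathbb E\sum_{v:\,s_v=f}\mathrm{pr}(\mathcal D_v)=O(H^2B).$$

*(d) The patterns of all downward paths of non-root stays belong to a list of size $\nu^{O(1)}$ that can be computed without knowing $x^*$.*

*Proof.* Each replica of $x^0$, including those on $n_0$, becomes a root with interval $[0,F]$. For a given service, call a cluster *permanent* if it contains such a root.

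*Runs and visits.* For every pair $(l,n)$ with $x^0_{ln}=0$, a *run* is a maximal interval during which $x^*$ holds $l$ on $n$. Its *weight* is $D(n',n)$, where $n'$ is its cheapest source. Let $Z_a$ be the total weight of the runs that begin in frame $a$. At most $\nu$ runs begin there, so (1e) and (2) give

$$\mathbb E\,Z_a=O(HB).\tag{3}$$

A *visit* to a non-permanent cluster is a maximal interval during which $x^*$ holds the service somewhere in that cluster. It is a union of runs. Give a visit at level $j-1$ the price $D_j$.

Every visit begins with a run whose source lies outside the cluster, so that run has weight at least the price of the visit. A run begins at most one visit per level, and prices are geometric in the level. Hence

$$\text{the visits beginning in frame }a\text{ have total price at most }2Z_a.\tag{4}$$

*Phases.* Let $Q_0$ be the least power of two with $Q_0\ge H$. The *opening phase* consists of frames $1,\dots,4Q_0-1$. The *regular phases* are the intervals $[qQ,(q+1)Q)$ for $q\in\{4,5,6,7\}$ and $Q=Q_0,2Q_0,4Q_0,\dots$. All phases are truncated at $F$. For each phase we create one stay for every run that meets it, on the same cloud as the run.

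*The opening phase.* A run $u$ beginning in frame $a$ becomes a stay from $a$ to the end of the phase. Let $j_u$ be the lowest level at which its cluster is permanent or its visit began before $a$.

In the first case, its parent is a root in that cluster. In the second case, its parent is the stay of a run that begins that visit. Such a run also begins its visits at all lower levels, so its level exceeds $j_u$. In both cases the parent covers frame $a-1$.

The smallest cluster containing both $u$ and its source meets the condition defining $j_u$. Thus $\mathrm{pr}(u)$ is at most the weight of $u$, and by (3) the whole phase has expected price $O(H^2B)$. Each stay of this phase starts at a different replica of $x^*$ in the first $4Q_0$ frames. The stays on $n$ therefore have total size at most $4Q_0R_n$.

*A regular phase $\Phi$.* For $f\in\Phi$, let $g(f)$ be the largest power of two dividing $f$, capped at $Q$. Every subinterval $I\subseteq\Phi$ has a unique frame $\mu$ maximizing $g$, and

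$$I\subseteq(\mu-g(\mu),\ \mu+g(\mu)).\tag{5}$$

Indeed, if $g(\mu)<Q$, then both $\mu\pm g(\mu)$ are multiples of $2g(\mu)$ and so lie outside $I$. If $g(\mu)=Q$, then $\mu$ is the first frame of $\Phi$.

The *key* $\mu_u$ of a run $u$ is this maximizer for $u\cap\Phi$. Write $g_u=g(\mu_u)$. The *leader* of a visit meeting $\Phi$ is its run with the largest $g_u$, with ties broken by a fixed order. The leader's key maximizes $g$ over the visit's part of $\Phi$. A run that leads a visit also leads its visits at all lower levels.

Let $V_u$ be the highest-level visit led by $u$, and let $j_u-1$ be its level. If the level-$j_u$ cluster of $u$ is permanent, the parent of $u$ is a root in that cluster. Otherwise the parent is the leader of the level-$j_u$ visit containing $u$.

Levels then strictly decrease along paths, and $\mathrm{pr}(u)$ is the price of $V_u$. The visits $V_u$ are distinct, and each is contained in the corresponding visit of every non-root ancestor.

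Let $\tau$ be uniform on $\{0,\dots,2^H-1\}$. The stay of $u$ has

$$s_u=\mu_u-g_u-(\tau\bmod g_u)-j_u,\qquad e_u=\min\{F,\ \mu_u+g_u-1\}.\tag{6}$$

Since $\mu_u\ge4Q$ and $g_u,j_u\le Q$, we have $s_u>Q$. By (5), the stay covers $u\cap\Phi$. Together with the roots and the opening phase, this proves (a).

We must check that a non-root parent $u'$ covers frame $s_u-1$. We have $g_u\le g_{u'}$, and (5) gives $|\mu_u-\mu_{u'}|<g_{u'}$. Both $\mu_u$ and $\mu_{u'}-g_{u'}$ are multiples of $g_u$, so

$$\mu_{u'}-g_{u'}\le\mu_u-g_u.$$

Also $\tau\bmod g_{u'}\ge\tau\bmod g_u$ and $j_{u'}>j_u$. Hence $s_{u'}<s_u\le\mu_u\le e_{u'}$, as required.

*Proof of (b).* A regular stay covering frame $f$ has $|f-\mu_u|\le2g_u+H$. For each power of two $g$, this leaves at most $5+2H/g$ possible keys. There are $O(H)$ values of $g$, and hence $O(H)$ possible keys in total.

The stays on $n$ with key $\mu$ belong to distinct services that $x^*$ holds on $n$ in frame $\mu$. Their total size is at most $R_n$. The roots and the opening phase add $O(H)R_n$.

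*Proof of (c).* The opening phase contributes $O(H^2B)$. Stays of a regular phase start in $(Q,8Q)$, so only $O(1)$ regular phases contribute to frame $f$. Fix one of them, and fix the hierarchies.

A stay $v$ with $g_v=g$ starts in frame $f$ with probability at most $1/g$. By (5) and (6), this probability is zero unless

$$V_v\cap\Phi\subseteq(f,\ f+3g+H).$$

If $g<Q$, then $V_v$ does not contain the first frame of $\Phi$. So $V_v$ and the visits of all descendants of $v$ begin in this window. By disjointness and (4), the sets $\mathcal D_v$ of all these stays have total price at most $2\sum_{f<a<f+3g+H}Z_a$.

If $g=Q$, we instead bound their total price by that of the whole phase, which is at most $2\sum_{a<8Q}Z_a$.

Taking expectations with (3), the phase contributes at most

$$\sum_g\frac{8g+H}{g}\cdot O(HB)=O(H^2B).$$

*Proof of (d).* A downward path of non-root stays lies within one phase, and its set of levels has at most $2^H$ possibilities. In the opening phase, its intervals are determined by the set of their starts, which has at most $2^{4Q_0}$ possibilities.

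In a regular phase, specify $\tau$, the last key $\mu$, and the non-increasing sequence of values $g_u$. There are $2^{O(H)}$ such choices. By (5), each key is one of at most two multiples of $g_u$ at distance less than $g_u$ from $\mu$. This gives another factor of at most $2^H$, and (6) then determines the intervals. □

A cascade from Lemma 4 may exceed the budget by itself. We therefore cut it into cheap pieces. Put $b=B/(8(H+1))$.

**Lemma 5.** *There is a random family of at most $M=4\nu F$ stays, arranged in graded cascades of total price at most $b$ each, that satisfies Lemma 4(a) and (b). For every frame $f\ge1$:*

- *the stays starting in $f$ have expected total price $O(H^2B)$;*
- *the expected number of roots starting in $f$ is $O(H^3)$.*

*The patterns of all paths from a root belong to a computable list $\Pi$ of size $\nu^{O(1)}$.*

*Proof.* Start from the family of Lemma 4, which has at most $\nu+\nu F$ stays. Working upward, let $\ell(v)$ be $\mathrm{pr}(v)$ plus the sum of $\ell(u)$ over the light children $u$ of $v$. Here a stay $v$ is *light* if $\ell(v)\le b/2$, and *heavy* otherwise.

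Detach every heavy non-root stay and make it a root. Each remaining child $u$ of a root now has a subtree of price $\ell(u)\le b/2$.

For each root, order its children by start and lay consecutive half-open segments of lengths $\ell(u)$ on a line. Place marks at spacing $b/2$ with a uniform offset. A child whose segment contains a mark opens a group, which extends up to the next opener. A child $u$ is an opener with probability $2\ell(u)/b$. Each group has total price at most $b$, as do the children before the first opener.

Move each group, with starts ranging from $a$ to $a'$, to a new root with interval $[a-1,a'-1]$. Put this root on the cloud of the old root, unless $a=a'\ge2$. In that case, put it on the cloud of a child of lowest level in the group. For every child $u$ in the group, this cloud shares its level-$j_u$ cluster with the old root. So the cascade remains graded.

The number of stays at most doubles. New roots with $a<a'$ lie within the old root's interval and cover each frame at most twice. Those with $a=a'=1$ cover only frame 0. Each remaining new root sits on the cloud of a distinct stay that starts one frame later. Thus (b) is preserved up to a factor of 4.

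Now apply Lemma 4(c) three times. None of the following choices depends on $\tau$.

1. Taking $\mathcal D_v=\{v\}$ bounds the total price starting in frame $f$.
2. For each detached $v$, take $v$ together with its light subtrees. This set has price above $b/2$, so the expected number of detached stays starting in $f$ is $O(H^2B/b)=O(H^3)$.
3. For each child of a root after the detaching step, take its subtree. This bounds the expected number of openers starting in frame $f+1$ by $O(H^3)$.

Finally, a path from a root consists of one arbitrary interval followed by a pattern from Lemma 4(d). □

We close $\Pi$ under prefixes. We also discard the patterns that violate the timing rule of Definition 1, whose levels do not strictly decrease, or whose total price exceeds $b$.

### D. Approximation Algorithm for Metric Costs

**Theorem 4.** *For metric costs and any horizon, there is a polynomial-time algorithm with ratio $O(\log^5\nu)$. There is also one with ratio $O((\sigma+\log\nu)\log^3\nu)$, which is $O(\log^4\nu)$ whenever $\sigma=O(\log\nu)$.*

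*Proof.* By Lemma 3, we may assume $F\le2\nu$.

*The search forest.* For each service, each listed hierarchy and each one-interval pattern $\pi\in\Pi$, create a root vertex $(\pi,N_+)$ at level $H$. A vertex $(\pi,C)$ at level $j\ge1$ has the following children for each level-$(j-1)$ cluster $C'\subseteq C$:

- a *continuing* child $(\pi,C')$;
- a *branching* child $(\pi',C')$ of price $D_j$, for each $\pi'\in\Pi$ that extends $\pi$ by one interval with level $j$.

The interval of a vertex is the last interval of its pattern. A leaf $(\pi,\{n\})$ represents a stay on $n$ with that interval. The service, hierarchy, pattern, level and cluster of a vertex determine its entire path from the root. The forest therefore has polynomial size.

Each stay $u$ of a graded cascade with patterns in $\Pi$ corresponds to a *chain* of vertices. The chain carries the pattern of the path to $u$, and passes through the clusters containing $n_u$ down to level 0. For a root stay, it starts at level $H$. Otherwise it starts at level $j_u-1$, at a branching child of the level-$j_u$ vertex in the parent's chain.

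*The LP.* Each vertex has a variable $X_v\ge0$, fixed to zero at leaves that are not valid stays. Each leaf has its own nonnegative copy of every variable $z^t_{lnm}$ that its stay permits. We maximize the total weight (1a) of these copies.

Let $A_i(v)$ be the contribution to scheduling constraint $i$ from the leaves in the subtree of $v$. Let $T(v)$ be the sum of $\mathrm{pr}(u)X_u$ over the branching vertices $u$ strictly below $v$. For a sufficiently large absolute constant $\beta$, the constraints are:

1. For a non-leaf $v$, $X_v$ equals the sum of $X_u$ over its continuing children, and $X_u\le MX_v$ for each branching child $u$. For a root $v$, $X_v\le M$.
2. For all $i$ and $v$, $A_i(v)\le\Lambda_iX_v$. Also $\sum_{\text{roots }v}A_i(v)\le\Lambda_i$.
3. For all $v$, $T(v)\le bX_v$.
4. For each $n\in N$ and $f\ge1$, the leaves on $n$ covering $f$ satisfy $\sum r_lX_v\le\beta HR_n$.
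5. For each $f\ge1$, the branching vertices starting in $f$ satisfy $\sum\mathrm{pr}(v)X_v\le\beta H^2B$, and the roots starting in $f$ satisfy $\sum X_v\le\beta H^3$.

*The LP value is at least OPT.* Take the family of Lemma 5, and let $X_v$ be the expected number of its chains that contain $v$. Assign each value of $z^*$ to one stay covering its replica, and take expectations.

Constraint 1 follows from the description of chains and the bound $M$. In every outcome, the use of constraint $i$ below $v$ is at most $\Lambda_i$, and is zero unless some chain contains $v$. This gives constraint 2. Each cascade passing through $v$ has price at most $b$, which gives constraint 3. Constraints 4 and 5 are the bounds of Lemma 5.

*Rounding.* Let $\varepsilon=1/(\beta'(\sigma H^2+H^3))$ for a sufficiently large constant $\beta'$. Generate copies of vertices from the top down, with all trials independent.

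- For each root $v$, perform $M$ trials. Each creates a copy of $v$ with probability $\varepsilon X_v/M$.
- Each copy of a non-leaf $v$ creates a copy of exactly one continuing child, choosing $u$ with probability $X_u/X_v$.
- For each branching child $u$, each copy of $v$ also performs $M$ trials. Each creates a copy of $u$ with probability $X_u/(MX_v)$.

Each copy of a root or branching vertex continues down to a leaf, and so defines a stay. Each copy of a root thereby generates a graded cascade. The expected number of copies of $v$ is $\varepsilon X_v$, so the process takes polynomial time.

Identify a potential copy of a leaf $v$ by the trials that create it. If created, it offers each $z$-value of $v$ divided by $X_v$. Then $\sum_o\Pr[E_o]w_o\phi_o$ equals $\varepsilon$ times the LP value.

Condition on one potential leaf copy being created. This fixes only the choices along its path, which has $H+1$ vertices.

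At a non-leaf vertex $v$ of the path, the expected number of off-path copies of a child $u$ is at most $X_u/X_v$. The subtrees hanging there thus have expected load at most $A_i(v)/X_v\le\Lambda_i$ and expected price at most $T(v)/X_v\le b$. The leaf itself has load at most $\Lambda_i$, and the other cascades have expected load at most $\varepsilon\Lambda_i$. Hence Lemma 2(ii) holds with $\gamma=H+2$.

The path has price at most $b$, so the leaf's cascade has expected price at most $(H+1)b=B/8$. It is therefore unaffordable with probability at most $1/8$.

All other cascades are independent of this one. By constraints 4 and 5 and Assumption 1, the expected pressure on the path of stays is at most

$$(H+1)(\sigma\varepsilon\beta H+2\varepsilon\beta H^2)+2\varepsilon\beta H^3\le1/8.$$

Lemma 2 now gives ratio $O(H/\varepsilon)=O((\sigma+H)H^3)$.

*Arbitrary sizes.* Put $h=H+1$, and divide sizes into classes $[2^i,2^{i+1})$. Select each class independently with probability $1/(4h)$. Permit service $l$ on an edge cloud $n$ if it fits, its class is selected, and at least one of the following holds:

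- $r_l>R_n/4$;
- no selected class meets $(R_n/2,R_n]$.

On each edge cloud, the permitted sizes are either all at most $R_n/2$ or all above $R_n/4$. So Lemma 1 holds with $\sigma=4$ for permitted stays. Fix $X_v=0$ at all leaves on edge clouds that are not permitted.

Consider a path of at most $h$ stays in the family of Lemma 5. It is entirely permitted if its service's class is selected and at most $2h$ other specified classes are not. Those classes differ from its own, because the second condition is needed only when $r_l\le R_n/4$. This event has probability at least

$$\frac1{4h}\Big(1-\frac{2h}{4h}\Big)=\frac1{8h}.$$

Deleting the stays that are not permitted, together with their descendants, preserves constraints 1–5. The restricted LP thus has expected value at least $\mathrm{OPT}/(8h)$. Rounding it with $\sigma=4$ gives ratio $O(H^5)$. □

## V. Extension to Limited Prediction

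An online algorithm has *window* $F'$ if, when choosing $x^f$, it knows the demands and weights of frames $f,\dots,f+F'-1$ exactly. The simulations in [1] found a two-frame window sufficient. In the worst case, the required window is set by the refill time.

**Theorem 5.** *Let $\Gamma$ be a known refill time. With window $2\Gamma$, the ratios of Theorems 3 and 4 are achievable online, up to a factor of two. Conversely, for $1\le F'\le\Gamma$, no online algorithm with window $F'$ has ratio below $\Gamma/F'$ on all instances with refill time $\Gamma$. This holds even with one edge cloud, unit sizes, unit costs and unlimited running time.*

*Proof.* The reduction in Lemma 3 needs only the demands of the current block, which has at most $2\Gamma$ frames. This proves the first statement.

For the converse, take one initially empty edge cloud with storage $2\Gamma$ and ample communication and computation. Let $B=2$ and $F=\Gamma$. In the last frame, a uniformly random set of $2\Gamma$ services each has unit demand of unit weight. There is no other demand, so $\mathrm{OPT}=2\Gamma$.

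When the set is revealed, the algorithm holds at most $4\Gamma^2/|L|$ of its members in expectation. It can download at most $2F'$ more. Letting $|L|$ grow proves the bound. □

## VI. Conclusions and Future Work

We studied service placement over many frames when replicas are copied from one another under a hard budget, assuming that one remote download costs at most half of that budget. For metric costs, the problem has a polylogarithmic approximation independent of the horizon. For general costs, the best ratio is polynomial in the network size, and it is $\Theta(\sqrt\Delta)$ for fixed large spread and bounded size parameter. The lower bounds rest on the complexity assumptions stated in Section III.

Several questions remain open. For metric costs, there is a gap between our lower exponent $1-\epsilon$ and our upper exponents 4 and 5. The running time in Theorem 3 has an exponent that grows quickly with $\Delta$, and the LP in Theorem 4 is polynomial but large. We have not evaluated either algorithm experimentally. We also do not know what is achievable when a single download can take most of a frame's budget.
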